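# Quantization Meets Fast Sampling: The Least Worst-Case Bias of Koopman Linear Predictors under Memoryless Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman linear predictors are commonly fitted to sampled data by extended dynamic mode decomposition (EDMD). Ataei, Maity, and Goswami showed that i.i.d. dither quantization at resolution $\epsilon$ perturbs the large-data fit by $O(\epsilon^2)$. With sampling period $h$, this is a bias of order $\epsilon^2/h$ per unit time. We determine how far another quantizer with the same word length can reduce it. We consider unmodified EDMD on the $n$-torus, a $C^3$ dictionary containing the lowest Fourier modes, and the worst case over plants of bounded speed and data densities bounded above and below. The quantizer is memoryless, plant-independent, and non-saturating, and its randomization may be any stationary process. For $h\ge\epsilon$, i.i.d. dither has the optimal order. For $h\le\epsilon$, scalar and lattice quantizers can reach order $\epsilon$ and no better. For $n\ge2$ and $h\le\epsilon$, the optimum over the whole class is, up to constant factors,
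$$\epsilon^{2n/(n+1)}+h\log\big(2+\epsilon^{2n/(n+2)}/h\big).$$
An explicit quantizer whose codewords lie along a network of line segments attains it. The logarithm is forced by a topological obstruction.

## I. Introduction

Lifted linear predictors make linear model predictive control available for nonlinear plants. They are usually estimated by EDMD [1], in the version with inputs due to Korda and Mezić [2]. When the measurements cross a digital link, the estimate inherits an error from the quantizer.

Ataei, Maity, and Goswami [3], building on [4], [5], analyzed this error for a uniform quantizer with i.i.d. subtractive dither. They found that it acts on large data sets as a regularizer of size $O(\epsilon^2)$. They also pointed out that their argument depends on independent quantization errors, so that other quantizers may behave differently. Related biases caused by independent measurement noise are studied in [6], [7].

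The predictors in the experiments of [3] advance by $0.01$ seconds per step. A prediction over a fixed time compounds about $1/h$ steps, so the relevant quantity is the one-step bias divided by $h$. For i.i.d. dither this diverges as $h\to0$. We ask whether the divergence is unavoidable, and which quantizer is best.

For $C^3$ dictionaries on the torus and memoryless quantizers with $b$ bits per state coordinate, the contributions are the following. (i) For quantizers with symmetric errors, Theorem 1 identifies the leading bias as an artificial diffusion set by the increments of the error. (ii) For $n\ge2$ and dictionaries containing the lowest Fourier modes, Theorem 2 gives the least worst-case bias up to constants, for all $h\le1/10$ and all large $b$. (iii) For the same dictionaries, Theorem 3 shows that scalar and lattice quantizers face a first-order barrier under every dither process. To our knowledge, no lower bound over this class of quantizers was previously available.

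Section II recalls the background and Section III states the problem. Section IV gives the main results, Section V a solvable example, and Section VI the scalar and lattice case. Section VII concludes. The longer proofs are in the Appendix.

*Notations:* $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. We write $|\cdot|$ for the maximum norm of a vector and for the measure of a set. Distances on $\mathbb T^n$ use the maximum norm. The Frobenius norm is $\|\cdot\|$, the $L^2(\mathbb T^n)$ norm is $\|\cdot\|_2$, and $\nabla$ is the Jacobian matrix. The coordinate vectors are $\mathbf e_i$. Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the dimensions and the dictionary.

## II. Background

### A. Lifted linear predictors for sampled plants

Consider
$$\dot x=v(x,u),\qquad x\in\mathbb T^n,\quad u\in[-1,1]^m,$$
with the input held constant over periods of length $h\in(0,1/10]$. A snapshot is $(x,u,x^+)$, where $x^+$ is the state one period later.

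Fix a dictionary $\varphi:\mathbb T^n\to\mathbb R^N$ and let $\psi=[\varphi(x)^\top,u^\top]^\top$. In the large data regime, EDMD returns
$$G=[A,B]=\mathbb E[\varphi(x^+)\psi^\top]\,\Sigma^{-1},\qquad \Sigma=\mathbb E[\psi\psi^\top].$$

### B. Dither quantization

Let $\epsilon=2^{-b}$. Subtractive dither quantization acts coordinatewise by
$$\tilde x_t=\epsilon\Big(\Big\lfloor\frac{x_t+w_t}{\epsilon}\Big\rfloor+\frac12\Big)-w_t,\tag{1}$$
where $w_t$ is uniform on $[0,\epsilon)^n$ and known at both ends of the link. The error is uniform on $[-\epsilon/2,\epsilon/2]^n$ and independent of $x_t$ [8]. In [3], the $w_t$ are i.i.d. We call the dither *frozen* if $w_t=w_0$ for all $t$.

## III. Problem Statement

A *memoryless $b$-bit quantizer* is a stationary sequence $Q=(Q_t)$ of random measurable maps of $\mathbb T^n$, independent of the data, with two properties:

- Each $Q_t$ takes at most $M=2^{nb}=\epsilon^{-n}$ values, called codewords.
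- It does not saturate: $Q_t(x)=x+e_t(x)$, where $e_t(x)\in\mathbb R^n$ and $|e_t(x)|\le1/10$.

The decoded state is $\tilde x_t=Q_t(x_t)$. This class includes arbitrary vector quantizers with subtractive dither, nonsubtractive dither, or none. The dither may be correlated in time and across coordinates. As in [3], the input is quantized with independent i.i.d. dither at resolution $\epsilon$.

Let $\tilde\psi$ and $\tilde\Sigma$ be formed from the decoded data. The quantized predictor $\tilde G$ is a solution of
$$\tilde G\tilde\Sigma=\mathbb E[\varphi(\tilde x^+)\tilde\psi^\top],\qquad \tilde x=Q_0(x),\quad\tilde x^+=Q_1(x^+).\tag{2}$$
When $\tilde\Sigma$ is invertible, this is the almost sure limit of EDMD on many independent trajectories of fixed length, each with its own draw of $Q$.

An *experiment* consists of a Lipschitz field with $|v|\le1$ and a law for $(x,u)$ whose density relative to the uniform law lies in $[1/2,2]$. We seek to minimize the worst-case bias per unit time,
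$$\beta(Q,h)=\sup_{\text{experiments}}\frac{\|\tilde G-G\|}{h}.$$
The quantizer may depend on $b$, $h$, and $\varphi$, but not on the experiment.

*Remark 1.* The estimator is the one analyzed in [3]. Bias-corrected estimators, and encoders or decoders that combine several samples, are outside this problem.

## IV. Linear Predictor Identification under Fast Sampling

**Assumption 1.** The components of $\varphi$ are $C^3$ and linearly independent.

It follows that $\Sigma\succeq cI$ in every experiment.

**Assumption 2.** Their span contains the sines and cosines of $2\pi x_i$ for all $i$, and of $2\pi(x_i\pm x_j)$ for all $i\ne j$.

Assumption 2 is used only for lower bounds.

### A. The bias as an artificial diffusion

Call $Q$ *balanced* if, for all points $x,x'$, the errors $e_0(x)$ and $e_1(x')$ have the same law, have mean zero, and $\mathbb E[e_1(x')e_0(x)^\top]$ is symmetric. The quantizer (1) is balanced with either i.i.d. or frozen dither.

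**Theorem 1 (Leading bias).** *Let Assumption 1 hold, and let $Q$ be balanced with $|e_t|\le D$. Put $\Delta=e_1(x^+)-e_0(x)$. For sufficiently small $D$ and $\epsilon$, every experiment satisfies*
$$\tilde G-G=-\tfrac12\Big[\mathbb E\big[\nabla\varphi(x)\Delta\Delta^\top\nabla\varphi(x)^\top\big],\ 0\Big]\Sigma^{-1}+O\big((D^2+\epsilon^2)(h+\mathbb E|\Delta|)\big).$$

*Proof.* Write $G=[I,0]+Y\Sigma^{-1}$, where
$$Y=\mathbb E[(\varphi(x^+)-\varphi(x))\psi^\top]=O(h),$$
and define $\tilde Y$ likewise. The errors have mean zero, so $\tilde\Sigma=\Sigma+O(D^2+\epsilon^2)$. The input error is independent and does not contribute to $\tilde Y$.

Condition on $(x,u)$. Write $x^+=x+a$ with $|a|\le h$, and put $e=e_0(x)$, $e^+=e_1(x^+)$. Let $p$ be a component of $\psi$, viewed as a function of the state. Split $(\varphi(\tilde x^+)-\varphi(\tilde x))p(\tilde x)$ as
$$\int_0^1\nabla\varphi(x+\tau a+e^+)\,a\,p(x+e)\,d\tau+\big(\varphi(x+e^+)-\varphi(x+e)\big)p(x+e).$$
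By Taylor expansion in $(e,e^+)$, the first term has mean $(\varphi(x^+)-\varphi(x))p(x)+O(hD^2)$.

Since $e$ and $e^+$ have the same law, replacing $p(x+e)$ by $p(x+e)-p(x)$ leaves the mean of the second term unchanged. That mean is therefore
$$\nabla\varphi(x)\,\mathbb E[\Delta e^\top]\,\nabla p(x)^\top+O(D^2\,\mathbb E|\Delta|).$$
Balance gives $\mathbb E[\Delta e^\top]=-\frac12\mathbb E[\Delta\Delta^\top]$. Average over $(x,u)$ and multiply by $\tilde\Sigma^{-1}=\Sigma^{-1}+O(D^2+\epsilon^2)$. ∎

For i.i.d. dither, $\Delta$ has conditional covariance $\epsilon^2I/6$. If the dictionary is nonconstant and $h,\epsilon$ are small, the bias per unit time is therefore of order $\epsilon^2/h$ in every experiment. To reduce it, the error must change little between samples.

### B. A skeleton quantizer

Let $1\le k<n$. For $x\in\mathbb R^n$, let $\mu_k(x)$ be the $(k+1)$-th smallest of the distances $\operatorname{dist}(x_i,\mathbb Z)$. Writing $x_i=j_i+t_i$ with $j_i\in\mathbb Z$ and $|t_i|\le1/2$, define
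$$P_k(x)_i=j_i+\frac{t_i}{2\max\{|t_i|,\mu_k(x)\}}.\tag{3}$$
Let $P_0(x)_i=\lfloor x_i\rfloor+1/2$, and set $P_k=P_0$ on the null set $\{\mu_k=0\}$.

At most $k$ coordinates of $P_k(x)$ lie outside $\mathbb Z+1/2$. Thus $P_k$ maps each cell of the grid with vertices $(\mathbb Z+1/2)^n$ into its $k$-dimensional faces.

For $1/s\in\mathbb N$, define the dithered map
$$P_{k,s}(x)=sP_k\big((x+w)/s\big)-w,\qquad w\text{ uniform on }[0,s)^n.$$
It descends to $\mathbb T^n$. Given $s_0\le s_1\le s_2$, the *skeleton quantizer* is
$$Q_t=P_{0,s_0}\circ P_{1,s_1}\circ P_{2,s_2},\tag{4}$$
with independent frozen dithers. For $n=2$, the factor $P_{2,s_2}$ is omitted. The state is moved onto a coarse family of planes, then onto a network of segments, and is then rounded finely.

### C. The optimal bias

Define
$$r(h,\epsilon)=\begin{cases}\epsilon^2/h,&h>\epsilon,\\[2pt] \epsilon^{2n/(n+1)}+h\log\big(2+\epsilon^{2n/(n+2)}/h\big),&h\le\epsilon.\end{cases}$$

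**Theorem 2 (Least worst-case bias).** *Let $n\ge2$ and let Assumptions 1 and 2 hold. There is $b_0$ such that, for all $b\ge b_0$ and $0<h\le1/10$,*
$$c\,r(h,\epsilon)\le\inf_Q\beta(Q,h)\le C\,r(h,\epsilon),$$
*where the infimum is over memoryless $b$-bit quantizers. The upper bound needs only Assumption 1. It is attained by i.i.d. dither when $h>\epsilon$ and by a skeleton quantizer when $h\le\epsilon$.*

*Proof.* See Appendices B and C. ∎

At a fixed sampling period, the order $\epsilon^2$ of [3] therefore cannot be improved by any memoryless quantizer. At a fixed word length, it can be improved by an unbounded factor. The table lists the worst-case orders, including those of Theorem 3 below.

| Quantizer | $h\ge\epsilon$ | $h\to0$ |
|---|---|---|
| i.i.d. dither | $\epsilon^2/h$ | $\epsilon^2/h\to\infty$ |
| Best scalar or lattice | $\epsilon^2/h$ | $\epsilon$ |
| Best memoryless | $\epsilon^2/h$ | $\epsilon^{2n/(n+1)}$ |

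In terms of the number of codewords, fast sampling costs one dimension: $M^{-2/n}$ becomes $M^{-2/(n+1)}$. The optimum is not monotone in $h$. Its order is largest at $h\asymp\epsilon$, where the state crosses about one cell per sample.

*Remark 2.* The logarithmic term determines the order on a polynomially wide range of $h$. It arises because a plane cannot be pushed onto a network without singular points, and trajectories passing near those points produce large increments. For $n\ge3$ and $\epsilon^{2n/(n+2)}\le h\le\epsilon$, there are enough codewords to cover whole planes at spacing of order $h$. The optimum is then of order $h$.

*Remark 3.* The map (3) is a version of the Federer–Fleming projection [9], and averaging such projections over grid translations appears in [10]. The logarithmic lower bound adapts the Jacobian estimates of Müller [11] and of Coifman, Lions, Meyer, and Semmes [12]. A similar logarithm is the cost of cavitation in elasticity [13].

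## V. Case Study: A Harmonic Oscillator

Take $\dot x=v>0$ on $\mathbb T$, with uniform initial state and dictionary $(\cos2\pi x,\sin2\pi x)$. The true eigenvalue is $e^{2\pi\mathrm ihv}$, and the identified one is $\mathbb E\,e^{2\pi\mathrm i(\tilde x^+-\tilde x)}$.

Suppose $\gamma=hv/\epsilon\le1$. Under frozen dither, the decoded state advances by $\epsilon$ with probability $\gamma$ and otherwise stays fixed. Hence
$$\tilde\lambda_{\rm iid}=e^{2\pi\mathrm ihv}\Big(\frac{\sin\pi\epsilon}{\pi\epsilon}\Big)^2,\qquad \tilde\lambda_{\rm frozen}=1-\gamma+\gamma e^{2\pi\mathrm i\epsilon}.$$
For an angular frequency of 1 rad/s and $b=4$, these formulas give the following spurious decay rates $-h^{-1}\log|\tilde\lambda|$.

| $h$ | i.i.d. dither | Frozen dither |
|---|---|---|
| 0.01 s | 1.29 s⁻¹ | 0.189 s⁻¹ |
| 0.001 s | 12.9 s⁻¹ | 0.193 s⁻¹ |

The number $\tilde\lambda_{\rm frozen}$ is the amplification factor of the upwind difference scheme. A corresponding link between Ulam's method and upwinding appears in [14].

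## VI. Special Case: Scalar and Lattice Quantizers

Call $Q$ *scalar* if every $Q_t$ acts on each coordinate separately, with at most $2^b$ values per coordinate. Call it *$\kappa$-separated* if distinct codewords of each $Q_t$ are at least $\kappa\epsilon$ apart. Lattice codebooks of a fixed shape are separated. The next result is an analogue of Godunov's first-order barrier for monotone difference schemes [15].

**Theorem 3 (First-order barrier).** *Let $n\ge1$ and $h\le1/10$, let $b$ be sufficiently large, and let Assumptions 1 and 2 hold. Every scalar or $\kappa$-separated memoryless $b$-bit quantizer satisfies*
$$\beta(Q,h)\ge c\min\{\epsilon,\epsilon^2/h\},$$
*where $c$ may also depend on $\kappa$. The quantizer (1) with frozen dither attains this order.*

*Proof.* See Appendix D. ∎

## VII. Conclusions

For unmodified EDMD on the torus, under Assumptions 1 and 2, we have found the least worst-case bias of memoryless quantizers up to constant factors. Independent dither has the optimal order when the state can cross a cell in one sample. At faster sampling, freezing the dither gives the best order available to scalar and lattice quantizers. In two or more dimensions, skeleton quantizers do better and are optimal. We have not optimized the constants, so the word length at which they overtake frozen dither remains to be determined.

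## Appendix

### A. Some results on maps with finitely many values

Let $\mathsf H$ be the uncentered Hardy–Littlewood maximal operator over cubes. We use its weak $(1,1)$ bound, its $L^p$ bounds for $p>1$, and Whitney decompositions [16]. We also use the following inequality for smooth periodic $f$ [17]:
$$|f(x)-f(y)|\le C\operatorname{dist}(x,y)\big(\mathsf H\|\nabla f\|(x)+\mathsf H\|\nabla f\|(y)\big).\tag{5}$$

In Lemmas 1, 2, and 4, $q(x)=x+e(x)$ is a fixed map of $\mathbb T^n$ with at most $M=\epsilon^{-n}$ values and $|e|\le1/10$. Put
$$\sigma=\|e\|_2,\qquad\omega=\sup_{|a|\le h}\|e(\cdot+a)-e\|_2.$$

**Lemma 1.** $\omega\ge c\min\{h,\epsilon\}$.

*Proof.* Let $\bar e$ be a standard mollification of $e$ at scale $h$. Then $\|e-\bar e\|_2\le\omega$ and $\|\nabla\bar e\|_2\le C\omega/h$.

Suppose $\omega/h$ is below a small constant. By (5), the maximal inequality, and Chebyshev's inequality, there is a set $X$ with $|X|\ge1/2$ on which $\bar e$ is $\frac12$-Lipschitz and $|e-\bar e|\le2\omega$. If $x,y\in X$ and $q(x)=q(y)$, then
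$$\operatorname{dist}(x,y)\le|e(x)-e(y)|\le\tfrac12\operatorname{dist}(x,y)+4\omega.$$
So $X$ is a union of at most $M$ sets of diameter at most $8\omega$. Hence $1/2\le M(16\omega)^n$, which gives $\omega\ge\epsilon/32$. ∎

**Lemma 2.** *Let $\ell\le1/2$ be a positive integer multiple of $h$, and suppose $|e|\le\ell/4$ outside a set of measure at most $1/8$. Then*
$$\omega^2+h^2\ge\frac{c\,h}{M\ell^{n-1}}.$$

*Proof.* Let $L(x)$ count the codewords within distance $\ell$ of $x$, so that $\int L\le M(2\ell)^n$. On a set of measure at least $1/2$, we have
$$|e(x)|\le\ell/4,\qquad|e(x+\ell\mathbf e_1)|\le\ell/4,\qquad L(x)\le4M(2\ell)^n.$$
Put $d_k=\operatorname{dist}(q(x+kh\mathbf e_1),x)$. For $x$ in this set, $d_0\le\ell/4$ and $d_{\ell/h}\ge3\ell/4$.

Follow $(d_k)$ until it first reaches or exceeds $3\ell/4$. Its earlier strict records, including $d_0$, occur at distinct codewords counted by $L(x)$. Thus at most $L(x)$ steps set a record, and their sizes add up to at least $\ell/2$. By Cauchy–Schwarz,
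$$\sum_{k<\ell/h}(d_{k+1}-d_k)^2\ge\frac{\ell^2}{4L(x)}.$$
The integral of the left side over $\mathbb T^n$ is at most $2(\ell/h)(\omega^2+h^2)$. ∎

**Lemma 3.** *Let $F:\mathbb R^2\to\mathbb R^2$ be Lipschitz, with $F-\mathrm{id}$ periodic. Let $g:\mathbb T^2\to[0,1]$ be smooth, with $\int g\ge1/2$. Then $Z=\{x\in\mathbb T^2:g(F(x))\ne0\}$ satisfies*
$$|Z|\ge c\exp\Big(-C\int_{\mathbb T^2}\|\nabla F\|^2\Big).$$

*Proof.* Put $J=g(F)\det\nabla F$. The induced torus map has degree one, so $\int J=\int g\ge1/2$. Put
$$W=\big(\mathsf H(\|\nabla F\|^{4/3})\big)^{3/2},\qquad\text{so that}\qquad\int W\le C\int\|\nabla F\|^2.$$

*Step 1: a local estimate, following [12].* Let $S$ be a square of side $s$. Let $\chi$ be smooth and supported in the concentric square $2S$, with $|\nabla\chi|\le C/s$. Let $\bar F_1$ be the mean of $F_1$ on $2S$, and set
$$\Gamma(y)=\int_{\bar F_1}^{y_1}g(t,y_2)\,dt.$$
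Then $J$ is the Jacobian determinant of $(\Gamma\circ F,F_2)$, and $|\Gamma\circ F|\le|F_1-\bar F_1|$. Integration by parts, Hölder's inequality, and the Sobolev–Poincaré inequality give
$$\Big|\int\chi J\Big|\le\frac Cs\|F_1-\bar F_1\|_{L^4(2S)}\|\nabla F\|_{L^{4/3}(2S)}\le\frac Cs\|\nabla F\|_{L^{4/3}(2S)}^2\le C|S|\inf_SW.\tag{6}$$

*Step 2: nested neighborhoods.* For a large constant $\lambda$ and $j\ge1$, let $O_j=\{\mathsf H1_Z>\lambda^{-j}\}$. These sets are open and increasing, they contain the open set $Z$, and $|O_j|\le C\lambda^j|Z|$.

Fix $j\ge2$ with $|O_j|\le1/100$, and let $S$ be a square in the periodic Whitney decomposition of $O_j$. There is a point outside $O_j$ within distance $Cs$ of $S$. Hence $Z$ has density at most $C\lambda^{-j}$ in every square of side at least $s$ that meets $S$.

For large $\lambda$, it follows that $\mathsf H1_{Z\cap3S}>\lambda^{1-j}$ on $S\cap O_{j-1}$. The weak $(1,1)$ bound then gives
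$$|S\cap O_{j-1}|\le C\lambda^{j-1}|Z\cap3S|\le C|S|/\lambda\le|S|/2.\tag{7}$$

*Step 3: summation.* Let $(\chi_S)$ be the Whitney partition of unity of $O_j$. Since $J$ vanishes outside $O_j$, (6) and (7) yield
$$\tfrac12\le\sum_S\int\chi_SJ\le C\sum_S|S|\inf_SW\le C\int_{O_j\setminus O_{j-1}}W.$$
The sets $O_j\setminus O_{j-1}$ are disjoint, and at least $\log_\lambda(1/|Z|)-C$ indices $j$ are admissible. Summing over them proves the claim. ∎

**Lemma 4.** *Let $n\ge2$ and $K\ge1+\omega^2/h^2$. For every $R>0$,*
$$Kh^2MR^{n-2}+\sigma^2/R^2\ge e^{-CK}.$$

*Proof.* Let $h'=1/\lceil1/h\rceil$. For $y\in\mathbb T^n$, consider the planar grid $y+h'\mathbb Z^2\times\{0\}$, with each square cut into two triangles. Let $F$ be the piecewise affine interpolant of the first two coordinates of $x+e(x)$ on this grid.

Take $y$ uniform and apply Markov's inequality three times. This gives a choice of $y$ with all of the following properties:

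1. The squared increments of $F$ over all edges sum to at most $CK$. In particular, $\int\|\nabla F\|^2\le CK$.
2. The fraction of vertices with $|e|>R$ is at most $4\sigma^2/R^2$.
3. At most $4M(2R)^{n-2}$ codewords have their last $n-2$ coordinates within $R$ of those of $y$.

Project the codewords in item 3 to $\mathbb T^2$. With $\varrho=c(MR^{n-2})^{-1/2}$, their $2\varrho$-neighborhood has area at most $1/2$. Mollifying the indicator of its complement gives a function $g$ as in Lemma 3 that vanishes on their $\varrho$-neighborhood.

Suppose a triangle has $|e|\le R$ at its vertices, and its edge increments are at most $\varrho$. Then its image under $F$ lies within $\varrho$ of one projected codeword, so $g\circ F$ vanishes on it. By items 1 and 2, the other triangles have total area at most $C(Kh^2/\varrho^2+\sigma^2/R^2)$. Apply Lemma 3, and absorb constants using $K\ge1$. ∎

### B. Proof of the lower bound in Theorem 2

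Write $\beta=\beta(Q,h)$ and $z_i(x)=e^{2\pi\mathrm ix_i}$. Since $\tilde\Sigma$ is bounded, (2) gives, in every experiment,
$$\big\|\mathbb E[(\varphi(\tilde x^+)-G\tilde\psi)\tilde\psi^\top]\big\|=\|(\tilde G-G)\tilde\Sigma\|\le Ch\beta.\tag{8}$$
In the test experiments below, $u$ is uniform and independent of $x$.

*Step 1: constant fields control the increments.* Fix $|a|\le h$, and take $v=a/h$ with $x$ uniform. The predictor $G$ sends $z_i$ to $e^{2\pi\mathrm ia_i}z_i$. Pairing this row of (8) with $\bar z_i$ gives
$$|\mathbb E\,e^{2\pi\mathrm i\Delta_i}-1|\le Ch\beta,\qquad\Delta=e_1(x+a)-e_0(x).$$
Since $|\Delta|\le1/5$, taking real parts yields $\mathbb E\|e_1(\cdot+a)-e_0\|_2^2\le Ch\beta$. Combining this with the case $a=0$ gives
$$\mathbb E\|e_0(\cdot+a)-e_0\|_2^2\le Ch\beta.$$

Let $\omega,\sigma$ be the quantities of Appendix A for $q=Q_0$. Given $|a|\le h$, the points $a'$ with $|a-a'|\le h$ fill at least a fraction $2^{-n}$ of the cube $|a'|\le h$. Splitting the shift $a$ into $a'$ and $a-a'$ therefore bounds $\omega^2$ by $2^{n+2}$ times the average of $\|e_0(\cdot+a')-e_0\|_2^2$ over that cube. Hence
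$$\mathbb E\,\omega^2\le Ch\beta.\tag{9}$$
Lemma 1 now gives
$$\beta\ge c\min\{h,\epsilon^2/h\}.\tag{10}$$
Both (9) and (10) also hold for $n=1$. They settle the case $h>\epsilon$. From now on let $h\le\epsilon$, so that $h\le C\beta$.

*Step 2: shear fields control the error itself.* Fix $i\ne j$ and $\alpha\in\mathbb T$, and put $p(x)=\cos2\pi(x_j-\alpha)$. Take $v=p(x)\mathbf e_i$, and give $x$ the invariant density $1+p/2$. Then
$$z_i(x^+)=z_i(x)\big(1+2\pi\mathrm ihp(x)\big)+O(h^2).$$
The main term lies in the complex span of the dictionary by Assumption 2. As $\Sigma\succeq cI$, it is the prediction of $z_i$ by $G$, up to coefficients of size $O(h^2)$.

Let $\delta=hp(x)+\Delta_i$, where $\Delta=e_1(x^+)-e_0(x)$. Pairing (8) with $\bar z_i$ gives
$$\mathbb E\,e^{2\pi\mathrm i\delta}=1+2\pi\mathrm ih\,\mathbb E\,p(\tilde x)+O(h\beta).$$
Since $|\delta|\le3/10$, the real part gives $\mathbb E\delta^2\le Ch\beta$. The imaginary part then gives $\mathbb E\delta=h\,\mathbb Ep(\tilde x)+O(h\beta)$.

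The states $x,x^+$ have the same law, as do $Q_0,Q_1$. So $\mathbb E\Delta=0$, and
$$\mathbb E\int\big(p(x)-p(Q_0(x))\big)\big(1+\tfrac12p(x)\big)\,dx=O(\beta).$$
The average of the left side over $\alpha$ is $\frac14\mathbb E\int(1-\cos2\pi e_{0,j}(x))\,dx$. Summing over $j$ gives $\mathbb E\sigma^2\le C\beta$. By (9) and Markov's inequality, some realization of $Q_0$ therefore satisfies
$$\omega^2\le Ch\beta,\qquad\sigma^2\le C\beta.\tag{11}$$

*Step 3: the power term.* Let $\ell$ be the least positive integer multiple of $h$ that is at least $12\sigma$. Then $\ell\le C\sqrt\beta$. If $\ell>1/2$, we have $\beta\ge c$. Otherwise Lemma 2 applies by Chebyshev's inequality, and (11) gives $\beta\ge cM^{-1}\beta^{-(n-1)/2}$. In either case,
$$\beta\ge c\,\epsilon^{2n/(n+1)}.\tag{12}$$

*Step 4: the logarithmic term.* Take $K=C\beta/h$, with $C$ large enough that $K\ge1+\omega^2/h^2$ and $\sigma^2\le Kh$. Let $C_1$ be the constant in Lemma 4, and choose $R^2=2Khe^{C_1K}$. The lemma gives $Kh^2MR^{n-2}\ge\frac12e^{-C_1K}$, and so $Mh^{(n+2)/2}\ge e^{-CK}$. Taking logarithms,
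$$\beta\ge c\,h\log\big(\epsilon^{2n/(n+2)}/h\big).$$
Together with (10) and (12), this proves $\beta\ge c\,r(h,\epsilon)$. ∎

### C. Proof of the upper bound in Theorem 2

If $h>\epsilon$, apply Theorem 1 to i.i.d. dither, for which $|\Delta|\le\epsilon$. For $h\le\epsilon$, we analyze (4).

*Step 1: one stage.* Fix $x$ and $a\ne0$, and let $\delta=P_{k,s}(x+a)-P_{k,s}(x)$, computed in $\mathbb R^n$. We claim that
$$\mathbb E|\delta|\le C|a|,\qquad\mathbb E|\delta|^2\le C\begin{cases}|a|^2+s|a|,&k=0,\\|a|^2\log(2+s/|a|),&k=1,\\|a|^2,&k=2.\end{cases}\tag{13}$$
Each stage moves points by at most $s/2$, so $|\delta|\le|a|+s$. For $k=0$, each $\delta_i$ is zero or has the sign of $a_i$, and its mean is $a_i$. This proves (13) for $k=0$.

For $k\ge1$, regard the right side of (3) as a function of $x_i$ and a parameter $\mu\in(0,1/2]$. It is $1/(2\mu)$-Lipschitz in $x_i$. Changing $\mu$ to $\mu'$ changes it by at most $|\mu-\mu'|/(2\max\{\mu,\mu'\})$. Since $\mu_k$ is 1-Lipschitz, almost surely
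$$|\delta|\le|a|\min\{1/\mu,\ 1+s/|a|\},\qquad\mu=\mu_k((x+w)/s).$$
The coordinates of $(x+w)/s$ are independent and uniform modulo one, so $\Pr(\mu\le t)\le Ct^{k+1}$. Integrating this tail bound gives (13).

*Step 2: the cascade.* Condition on a snapshot, whose displacement satisfies $|a|\le h$. Apply (13) to the stages in turn, conditioning on the earlier dithers. At the stage $k=1$, use
$$t^2\log(2+s_1/t)\le(t^2+h^2)\log(2+s_1/h),$$
which holds because the left side increases with $t$. We obtain
$$\mathbb E|\Delta|\le Ch,\qquad\mathbb E|\Delta|^2\le C\big(s_0h+h^2\log(2+s_1/h)\big).$$

The finite-dimensional laws of each stage are invariant under conjugation by translations and by $x\mapsto-x$. The same holds for the composition. Hence the error $e(x)$ has mean zero and a law independent of $x$. Also, $V(a)=\mathbb E[e(x+a)e(x)^\top]$ satisfies $V(a)=V(-a)=V(a)^\top$. So (4) is balanced, with $D\le3s_2/2$. For small $s_2$, Theorem 1 gives
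$$\beta\le C\big(\epsilon^2+s_2^2+s_0+h\log(2+s_1/h)\big).\tag{14}$$

*Step 3: counting codewords.* The image of the stage $k=2$ lies in at most $Cs_2^{2-n}$ axis-parallel two-dimensional tori. This also holds for $n=2$, where that stage is omitted. Each such torus meets at most $Cs_1^{-2}$ cells of the next grid. Each cell has a bounded number of edges, and rounding an edge produces at most $Cs_1/s_0$ points. Thus (4) has at most
$$C_2\big/\big(s_0s_1s_2^{n-2}\big)\tag{15}$$
codewords, for a constant $C_2$.

*Step 4: choosing the scales.* Write $r=r(h,\epsilon)$. Then $h\log2\le r\le C\epsilon$ and $\epsilon^n\le r^{(n+1)/2}$. Choose
$$s_0=C_2r,\qquad s_1=\max\{s_0,\ \epsilon^nr^{-n/2}\},\qquad s_2=\sqrt r,$$
and round each up to an integer power of two. For large $b$, we have $s_0\le s_1\le s_2$ and $D\le1/10$, and (15) is at most $\epsilon^{-n}$. The quantizer is therefore admissible.

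Finally, $s_1/h\le C(r/h+\epsilon^nh^{-(n+2)/2})$, so $h\log(2+s_1/h)\le Cr$. Every term in (14) is thus $O(r)$. ∎

### D. Proof of Theorem 3

For frozen dither, (13) and $|\Delta|\le\epsilon$ give $\mathbb E|\Delta|\le Ch$ and $\mathbb E|\Delta|^2\le C\min\{\epsilon h,\epsilon^2\}$. Theorem 1 yields the upper bound.

For $h>\epsilon$, the lower bound is (10). Let $h\le\epsilon$. By (9) and (10), it suffices to show that $\omega^2+h^2\ge c\,\epsilon h$ for every realization of $Q_0$.

If $Q$ is scalar, apply Lemma 2 in dimension one to its first coordinate, with a multiple $\ell\in[2/5,1/2]$ of $h$. The hypothesis holds because $|e_0|\le1/10\le\ell/4$.

If $Q$ is $\kappa$-separated, put $\delta(x)=h\mathbf e_1+e_0(x+h\mathbf e_1)-e_0(x)$. This represents a difference of codewords and has norm at most $3/10$. It is therefore zero or has norm at least $\kappa\epsilon$. Since $\int\delta=h\mathbf e_1$,
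$$2(\omega^2+h^2)\ge\int|\delta|^2\ge\kappa\epsilon\int|\delta|\ge\kappa\epsilon h.\qquad∎$$
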